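\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{setting}{Setting}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\eps}{\varepsilon}
\newcommand{\calM}{\mathcal{M}}
\DeclareMathOperator{\osc}{osc}

\title{\bf Instrumental Variable Identification of Distributional Causal Effects: An Exact Condition, Sharp Stability and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The effect of a confounded binary treatment on the distribution of a response can be learned from an instrumental variable, provided that the treatment does not systematically change ranks. One looks for distribution functions whose residuals are uniform and independent of the instrument. We determine when this strategy works and how accurate it can be, without smoothness or monotonicity of the first stage. The solution is unique if and only if there is no interval of ranks on which the instrument has no effect on the treatment. This corrects and strengthens the identification theorem of Kook and Pfister. We give a closed form under identification, and bounds otherwise. We then prove a stability inequality for approximate solutions, with an optimal exponent. Finally, we construct a polynomial-time estimator that is consistent in the supremum norm whenever the target is identified, together with a finite-sample confidence band. For instruments of strength $\alpha\in(0,1)$, in a sense that we define, the minimax rate is $n^{-\alpha/(3-\alpha)}$ up to logarithmic factors. The estimator and the band attain it without knowledge of $\alpha$.
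\end{abstract}

\section{Introduction}

A treatment can raise the lower tail of a response and depress the upper tail while leaving the mean unchanged. Describing such an effect requires the cumulative distribution function (CDF) of the response under each treatment. Under hidden confounding, these interventional CDFs can sometimes be recovered with an instrumental variable (IV). It is then important to know how the instrument must act on the treatment, and how much precision is lost if it acts weakly, or in opposite directions, in different parts of the population.

The IV quantile regression (IVQR) model of \citet{ch2005} identifies one quantile at a time under rank similarity and conditions on a Jacobian \citep[see also][]{ch2013}. With a monotone first stage, closed forms and root-$n$ estimators are available \citep{vx2017,wuthrich2019,fvx2020}. Other approaches restrict the treatment equation or a copula \citep{in2009,cfhw2024,holovchak2025}. Our starting point is \citet[Theorem~1]{kp2024}, which asserts, under a rank and a relevance assumption, that the interventional CDFs are the only pair $(F_0,F_1)$ for which $F_D(Y)$ is uniform and independent of the instrument. The strongest earlier result of this kind that we know is due to \citet{vx2017}. They compare the response distributions at two values of the instrument, assume that the difference is piecewise monotone, and show that identification then holds if and only if the monotonicity is strict. Neither theorem bounds the error of an approximate solution.

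In this work, we give a necessary and sufficient condition for identification that allows arbitrary instruments and needs no piecewise monotonicity (Theorem~\ref{thm:id}). The relevance assumption of Kook and Pfister turns out to be insufficient as stated, and the stronger version used in their proof fails for every instrument with finite support. Our main contribution is to make identification quantitative. Let $\ell(x)$ be the length of the longest interval of ranks within which the cumulative effect of the instrument varies by at most $x$. A pair of CDFs that violates uniformity and independence by $\eps$ has error at most $\eps+\ell(\sqrt{8\eps})$ (Theorem~\ref{thm:stab}). From $n$ observations, an error of order $\ell(C(\log n/n)^{1/3})$ is attainable (Theorem~\ref{thm:upper}). If $\ell(x)\le Lx^\alpha$, these bounds improve to orders $\eps^{\alpha/(2-\alpha)}$ and $(\log n/n)^{\alpha/(3-\alpha)}$. Theorem~\ref{thm:lower} gives lower bounds with the same exponents.

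Several of our tools are borrowed. Curves have been aligned by their cumulative variation in functional data analysis \citep{dupuy2011,cp2021}. Iteration of a monotone map is used for identification by \citet{torgovitsky2015} and \citet{df2015}. Our estimator uses a multiscale criterion in the spirit of \citet{dk2001} and \citet{ds2001}, and our band inverts a finite-sample test, as in \citet{chj2009}. The minimax lower bound uses priors with matching moments \citep{lns1999,cl2011}.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:id} contains the identification and stability results and compares them with earlier conditions. Section~\ref{sec:est} treats estimation, and Section~\ref{sec:disc} lists what remains open. The proofs are in the appendices.

\section{Distributional causal effects}\label{sec:model}

We use the structural causal model (SCM) of \citet{kp2024}.

\begin{setting}[IV-SCM]\label{set}
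An instrument $Z\in\mathcal Z\subseteq\RR^{d_Z}$, a hidden confounder $H$, a treatment $D\in\{0,1\}$ and a response $Y\in\RR$ are generated by
\[
Z=N_Z,\qquad H=N_H,\qquad D=f(Z,H,N_D),\qquad Y=g_D(H,N_Y).
\]
Here $N_Z\indep N_H$ and $(N_Z,N_D)\indep N_Y\mid N_H$, and both $g_0(H,N_Y)$ and $g_1(H,N_Y)$ are absolutely continuous. The data $(Z_i,D_i,Y_i)_{i\le n}$ are independent draws of $(Z,D,Y)$.
\end{setting}

\begin{definition}[Interventional CDFs and ranks]
The \emph{interventional CDF} $F_d^*$ is the CDF of $g_d(H,N_Y)$. The rank under treatment $d$ is $U(d)=F_d^*(g_d(H,N_Y))$, and the realized rank is $U=U(D)=F_D^*(Y)$. The model is \emph{rank invariant} if $U(0)=U(1)$ almost surely.
\end{definition}

Distributional causal effects are contrasts such as $F_1^*-F_0^*$. We therefore take the pair $F^*=(F_0^*,F_1^*)$ as the target and measure errors by $\|F-F^*\|_\infty=\max_d\sup_y|F_d(y)-F_d^*(y)|$.

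\begin{definition}[Solution]
A pair $F=(F_0,F_1)$ of continuous CDFs is a \emph{solution} if
\[
F_D(Y)\sim\operatorname{Uniform}(0,1)\qquad\text{and}\qquad F_D(Y)\indep Z .
\]
\end{definition}

\section{Identifying distributional causal effects}\label{sec:id}

\subsection{Identification assumptions}

\begin{assumption}[Valid ranks]\label{as:valid}
The pair $F^*$ is a solution.
\end{assumption}

This is one of the two implications in the theorem of Kook and Pfister, so any hypotheses that yield their conclusion also yield Assumption~\ref{as:valid}. It holds under rank similarity in the sense of \citet{ch2005}, that is, when $U(0)$ and $U(1)$ have the same law given $H$. Indeed, in that case $\Prob(U\le t\mid Z,D,H)=\Prob(U(0)\le t\mid H)$, and $H\indep Z$.

Call an interval $[s,t]\subseteq[0,1]$ with $s<t$ \emph{flat} if $\1(s<U\le u,\,D=1)\indep Z$ for all $u\in[s,t]$. Under Assumption~\ref{as:valid}, this means that $\Prob(D=1\mid U,Z)$ does not depend on $Z$ when $U\in[s,t]$.

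\begin{assumption}[Local relevance]\label{as:rel}
There is no flat interval.
\end{assumption}

\begin{example}[Local relevance without marginal relevance]\label{ex:rough}
Let $H$ be uniform on $(0,1)$, let $Z$ be uniform on $\{-1,1\}$, and let $Y=H$ and $\Prob(D=1\mid H,Z)=1/2+Zs(H)/4$. Here $s:[0,1]\to\{-1,1\}$ has integral zero and takes each value on a set of positive measure in every interval. Both assumptions hold, although $D\indep Z$ and the direction of the instrument's effect is constant on no interval.
\end{example}

To quantify relevance, fix a measurable map $\psi$ from $\mathcal Z$ to a separable Hilbert space such that $\|\psi\|\le1/2$ and $Q\mapsto\int\psi\,dQ$ is injective on probability measures. Half the feature map of a Gaussian kernel has these properties. For $\mathcal Z=\{-1,1\}$ we take $\psi(z)=z/2$. For an event $G$, put
\[
\mu(G)=\Ex\big[\1_G\,(\psi(Z)-\Ex\psi(Z))\big].
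\]
Then $\mu$ is additive, $\|\mu(G)\|\le\Prob(G)$, and $\mu(G)=0$ if and only if $\1_G\indep Z$.

\begin{definition}[First-stage curve and relevance modulus]
The \emph{first-stage curve} is $\Delta(u)=\mu(U\le u,\,D=1)$, $u\in[0,1]$. With $\osc_I\Delta=\sup_{u,v\in I}\|\Delta(u)-\Delta(v)\|$, the \emph{relevance modulus} is
\[
\ell(x)=\sup\{|I| : I\subseteq[0,1]\text{ an interval with }\osc_I\Delta\le x\},\qquad x\ge0 .
\]
For $\alpha\in(0,1]$, $L\ge1$ and $\xi\ge0$, let $\calM(\alpha,L,\xi)$ be the class of IV-SCMs that satisfy Assumptions~\ref{as:valid} and~\ref{as:rel} and have $\ell(x)\le Lx^\alpha$ for all $x\ge\xi$.
\end{definition}

Under Assumption~\ref{as:valid}, $\Delta$ is $1$-Lipschitz, so $\ell(x)\ge\min\{x,1\}$. The flat intervals are those on which $\Delta$ is constant. By compactness, Assumption~\ref{as:rel} is therefore equivalent to $\ell(x)\to0$ as $x\downarrow0$.

For a binary instrument, $\Delta'(u)$ is proportional to
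\[
\Prob(D=1\mid U=u,Z=1)-\Prob(D=1\mid U=u,Z=-1).
\]
If this difference is bounded below by a positive constant, one can take $\alpha=1$. If it is analytic on $[0,1]$ with zeros of order at most $k$, one can take $\alpha=1/(k+1)$.

\subsection{Identification results}

Let $V_d(y)$ be the length of the curve $x\mapsto\mu(Y\le x,\,D=d)$ over $x\le y$. The functions $V_0$ and $V_1$ are determined by the observed distribution.

\begin{theorem}[Identification]\label{thm:id}
Under Setting~\ref{set} and Assumption~\ref{as:valid}, the following are equivalent.
\begin{enumerate}
\item[(a)] Assumption~\ref{as:rel} holds.
\item[(b)] The random variable $V_D(Y)$ has no atoms.
\item[(c)] The pair $F^*$ is the only solution.
\item[(d)] Every rank invariant IV-SCM with the same law of $(Z,D,Y)$ has interventional CDFs $F^*$.
\end{enumerate}
In this case
\begin{equation}\label{eq:closed}
F_d^*(y)=\Prob\big(V_D(Y)\le V_d(y)\big).
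\end{equation}
Whether or not (a)--(d) hold, every solution satisfies
\begin{equation}\label{eq:bounds}
\begin{split}
\Prob\big(V_D(Y)<V_d(y),\,D\ne d\big)&\le F_d(y)-\Prob(Y\le y,\,D=d)\\
&\le\Prob\big(V_D(Y)\le V_d(y),\,D\ne d\big).
\end{split}
\end{equation}
If $F_d^*(y)$ is not an endpoint of a maximal flat interval, these bounds are the infimum and supremum over the models in (d).
\end{theorem}

The proof is in Appendix~\ref{pf:id}. The idea is that a candidate $F$ pairs ranks of the untreated with ranks of the treated. If a solution pairs two different ranks, iterating the pairing produces a sequence of non-overlapping intervals on which $\Delta$ has the same oscillation. As $\Delta$ is Lipschitz, this oscillation must be zero.

Formula~\eqref{eq:closed} gives no control of approximate solutions, because a uniformly small perturbation can change the length of a curve substantially. The iteration, in contrast, can be stopped before the errors accumulate. Define the \emph{discrepancy}
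\[
\eps(F)=\sup_{t\in[0,1]}\max\Big\{\big|\Prob(F_D(Y)\le t)-t\big|,\ \big\|\mu(F_D(Y)\le t)\big\|\Big\},
\]
which vanishes exactly for solutions.

\begin{theorem}[Stability]\label{thm:stab}
Under Setting~\ref{set} and Assumption~\ref{as:valid}, every pair $F$ of continuous CDFs satisfies, with $\eps=\eps(F)$,
\begin{equation}\label{eq:stab}
\|F-F^*\|_\infty\le\eps+\ell\big(\sqrt{8\eps}\big).
\end{equation}
If the model belongs to $\calM(\alpha,L,0)$, then $\|F-F^*\|_\infty\le\eps+L(16L\eps)^{\alpha/(2-\alpha)}$.
\end{theorem}

The proof is in Appendix~\ref{pf:stab}. Theorem~\ref{thm:lower} below shows that the exponents are optimal.

\subsection{Relation to earlier relevance conditions and the IVQR model}

\citet[Theorem~1]{kp2024} assert statement (c) under the rank condition $U\indep D\mid H$, or a variant of it, together with the following relevance condition: for all bounded measurable $m$ and $k$,
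\begin{equation}\label{eq:kp}
m(H)+k(H)D\indep Z\quad\Longrightarrow\quad k(H)=0\text{ almost surely}.
\end{equation}
Their proof applies \eqref{eq:kp} to functions that also depend on $N_Y$. Without this strengthening, the assertion can fail.

\begin{example}[Condition \eqref{eq:kp} does not identify]
Let $Y=N_Y$ be uniform on $(0,1)$. Let $H\in\{0,1\}$, with $\Prob(H=1\mid N_Y)$ equal to $1/2$ if $N_Y\le1/2$ and to $1$ otherwise. Let $Z$ be an independent fair coin in $\{0,1\}$, and put $D=HZ+(1-H)(1-Z)$. This model is rank invariant and satisfies $U\indep D\mid H$.

The laws of $m(H)+k(H)D$ given $Z=1$ and given $Z=0$ differ by
\[
\tfrac34\big(\delta_{m(1)+k(1)}-\delta_{m(1)}\big)-\tfrac14\big(\delta_{m(0)+k(0)}-\delta_{m(0)}\big),
\]
where $\delta_x$ is a point mass. The two terms have total variation norms $\frac32\1(k(1)\ne0)$ and $\frac12\1(k(0)\ne0)$. They cancel only if $k(0)=k(1)=0$, so \eqref{eq:kp} holds.

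However, $\Prob(D=1\mid U,Z)=1/2$ when $U\le1/2$, so $[0,1/2]$ is flat. A second solution has the quantile functions $t\mapsto t+(2d-1)\,t\max\{1/2-t,0\}$.
\end{example}

The strengthened condition does identify $F^*$, but it is restrictive.

\begin{proposition}\label{prop:kp}
Assume Setting~\ref{set} and Assumption~\ref{as:valid}, and suppose that \eqref{eq:kp} holds for all bounded measurable functions $m,k$ of $(H,N_Y)$. Then Assumption~\ref{as:rel} holds, the model is rank invariant, and $Z$ does not have finite support.
\end{proposition}

The proof is in Appendix~\ref{pf:kp}. For a binary instrument and positive continuous densities, the Jacobian of \citet{ch2005} has full rank at the true $u$-quantiles exactly when $\Delta'(u)\ne0$. Their result has the advantage of using the moment restriction at a single level $u$. The criterion of \citet{vx2017} corresponds to the equivalence of (a) and (c) for real-valued, piecewise monotone $\Delta$. It does not cover Example~\ref{ex:rough}.

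\section{A multiscale distributional IV estimator}\label{sec:est}

Within each treatment group, the ranks $U_i$ are ordered like the responses $Y_i$, and there are almost surely no ties. Only the interleaving of the two groups is unknown. Under the correct interleaving, the instruments form an i.i.d.\ sequence. We look for an interleaving under which they appear so at every scale.

A \emph{merge} is a permutation $\sigma$ of $\{1,\dots,n\}$ that lists the observations of each treatment group in increasing order of $Y$. A \emph{block} is a nonempty set $\{j2^k+1,\dots,(j+1)2^k\}\cap\{1,\dots,n\}$ with integers $j,k\ge0$. Let $\bar\psi=n^{-1}\sum_i\psi(Z_i)$ and $\lambda=\sqrt{\log n/n}$, and define
\begin{align*}
S(\sigma)&=\max_{\text{blocks }T}\ |T|^{-1/2}\Big\|\sum_{i\in T}\big(\psi(Z_{\sigma(i)})-\bar\psi\big)\Big\|,\\
\underline F^\sigma_d(y)&=n^{-1}\max\{i: D_{\sigma(i)}=d,\ Y_{\sigma(i)}\le y\},\\
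\overline F^\sigma_d(y)&=n^{-1}\min\{i: D_{\sigma(i)}=d,\ Y_{\sigma(i)}>y\},
\end{align*}
with $\max\emptyset=0$ and $\min\emptyset=n$.

\begin{definition}[Estimator and band]
The estimator is $\widehat F=\underline F^{\hat\sigma}$, where $\hat\sigma$ minimizes $S$ over all merges. With $\Sigma$ the set of merges with $S(\sigma)\le8\sqrt{\log n}$, the band at $(d,y)$ is
\[
\Big[\min_{\sigma\in\Sigma}\underline F_d^\sigma(y)-2\lambda,\ \max_{\sigma\in\Sigma}\overline F_d^\sigma(y)+2\lambda\Big].
\]
It is empty if $\Sigma$ is empty. We write $\omega_n$ for its largest width over $d$ and $y$.
\end{definition}

\begin{theorem}[Upper bounds]\label{thm:upper}
There is a universal constant $C$ with the following property. Under Setting~\ref{set} and Assumption~\ref{as:valid}, for every $n\ge2$ and with probability at least $1-1/n$, the band contains $F^*$ and $\widehat F$ everywhere, so that $\|\widehat F-F^*\|_\infty\le\omega_n$, and
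\begin{enumerate}
\item[(i)] $\omega_n\le C\,\ell\big(C(\log n/n)^{1/3}\big)$;
\item[(ii)] $\omega_n\le CL^2(\log n/n)^{\alpha/(3-\alpha)}$ if the model belongs to $\calM(\alpha,L,n^{-1/2})$;
\item[(iii)] $\omega_n\le C\,\ell\big(C(\log n/n)^{1/2}\big)$ if $\Delta$ is real-valued and monotone.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{pf:upper}. Coverage does not require identification. By (i), the estimator is consistent in every identified model, whereas the consistency result of \citet{kp2024} assumes a correctly specified Bernstein polynomial model of fixed order.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\mathcal Z=\{-1,1\}$. There are universal constants $L_0\ge1$ and $c_0>0$ such that the following hold for every $\alpha\in(0,1)$.
\begin{enumerate}
\item[(i)] There are models in $\calM(\alpha,L_0,0)$ and pairs $F$ of continuous CDFs with arbitrarily small $\eps(F)>0$ and $\|F-F^*\|_\infty\ge c_0\,\eps(F)^{\alpha/(2-\alpha)}$.
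\item[(ii)] For all sufficiently large $n$ and every estimator $\widetilde F$,
\[
\sup_{\calM(\alpha,L_0,n^{-1/2})}\Prob\Big(\|\widetilde F-F^*\|_\infty\ge c_0\,n^{-\alpha/(3-\alpha)}(\log n)^{-2\alpha}\Big)\ge\frac25 .
\]
If $\alpha<2-\sqrt2$, the same holds for the smaller class $\calM(\alpha,L_0,0)$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{pf:lower}, uses only rank invariant models. Taking $\alpha$ small shows that neither the exponent $1/2$ in \eqref{eq:stab} nor the exponent $1/3$ in Theorem~\ref{thm:upper}(i) can be increased.

Monotonicity of the first stage is thus unnecessary for identification, but dropping it has a statistical price. For $\alpha=1/2$, and ignoring logarithms, the rate $n^{-1/4}$ is attained under monotonicity, while the best rate without it is $n^{-1/5}$. Inserting $\eps=n^{-1/2}$ into Theorem~\ref{thm:stab} gives only $n^{-1/6}$, which is why we use a multiscale criterion.

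\subsection{Computational details}

A merge is determined by the number of treated observations among its first $i$ positions, for each $i$. The contribution of a block to $S$ depends only on these counts at its two ends. It can be evaluated in constant time from two-dimensional cumulative sums of the centered Gram matrix.

For each block and each feasible pair of end counts, we compute the smallest attainable maximum over the block and its sub-blocks. This is done recursively, by minimizing over the count at the point where the block splits. At block size $b$ there are $O(n/b)$ blocks, each with $O(nb)$ pairs of end counts and $O(b)$ intermediate counts. Summing over dyadic $b$ shows that $\hat\sigma$ is found exactly with $O(n^3)$ arithmetic operations.

\section{Discussion and outlook}\label{sec:disc}

For a binary treatment, the modulus $\ell$ decides identification and bounds both the error of approximate solutions and the error of estimation. Some questions remain open. Our upper and lower rates differ by logarithmic factors. For $\alpha\in[2-\sqrt2,1)$, the minimax exponent is established only when the bound on $\ell$ is imposed at scales of at least $n^{-1/2}$, and imposing it at all scales may allow a faster rate. The constants in the band are conservative, and we have not studied the procedure numerically. Finally, the iteration uses that there are exactly two treatment groups and that the response has no atoms.

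\begin{thebibliography}{99}\small
\bibitem[Cai and Low(2011)]{cl2011} T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39, 2011.
\bibitem[Chakraborty and Panaretos(2021)]{cp2021} A.~Chakraborty and V.~M. Panaretos. Functional registration and local variations: Identifiability, rank, and tuning. \emph{Bernoulli}, 27, 2021.
\bibitem[Chernozhukov and Hansen(2005)]{ch2005} V.~Chernozhukov and C.~Hansen. An IV model of quantile treatment effects. \emph{Econometrica}, 73, 2005.
\bibitem[Chernozhukov and Hansen(2013)]{ch2013} V.~Chernozhukov and C.~Hansen. Quantile models with endogeneity. \emph{Annual Review of Economics}, 5, 2013.
\bibitem[Chernozhukov et~al.(2009)]{chj2009} V.~Chernozhukov, C.~Hansen and M.~Jansson. Finite sample inference for quantile regression models. \emph{Journal of Econometrics}, 152, 2009.
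\bibitem[Chernozhukov et~al.(2024)]{cfhw2024} V.~Chernozhukov, I.~Fern\'andez-Val, S.~Han and K.~W\"uthrich. Estimating causal effects of discrete and continuous treatments with binary instruments. arXiv:2403.05850, 2024.
\bibitem[Davies and Kovac(2001)]{dk2001} P.~L. Davies and A.~Kovac. Local extremes, runs, strings and multiresolution. \emph{Annals of Statistics}, 29, 2001.
\bibitem[D'Haultf{\oe}uille and F\'evrier(2015)]{df2015} X.~D'Haultf{\oe}uille and P.~F\'evrier. Identification of nonseparable triangular models with discrete instruments. \emph{Econometrica}, 83, 2015.
\bibitem[D\"umbgen and Spokoiny(2001)]{ds2001} L.~D\"umbgen and V.~Spokoiny. Multiscale testing of qualitative hypotheses. \emph{Annals of Statistics}, 29, 2001.
\bibitem[Dupuy et~al.(2011)]{dupuy2011} J.-F. Dupuy, J.-M. Loubes and E.~Maza. Non parametric estimation of the structural expectation of a stochastic increasing function. \emph{Statistics and Computing}, 21, 2011.
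\bibitem[Feng et~al.(2020)]{fvx2020} Q.~Feng, Q.~Vuong and H.~Xu. Estimation of heterogeneous individual treatment effects with endogenous treatments. \emph{Journal of the American Statistical Association}, 115, 2020.
\bibitem[Holovchak et~al.(2025)]{holovchak2025} A.~Holovchak, S.~Saengkyongam, N.~Meinshausen and X.~Shen. Distributional instrumental variable method. arXiv:2502.07641, 2025.
\bibitem[Imbens and Newey(2009)]{in2009} G.~W. Imbens and W.~K. Newey. Identification and estimation of triangular simultaneous equations models without additivity. \emph{Econometrica}, 77, 2009.
\bibitem[Kook and Pfister(2024)]{kp2024} L.~Kook and N.~Pfister. Instrumental variable estimation of distributional causal effects. arXiv:2406.19986, 2024.
\bibitem[Lepski et~al.(1999)]{lns1999} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113, 1999.
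\bibitem[Massart(1990)]{massart1990} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18, 1990.
\bibitem[Pinelis(1994)]{pinelis1994} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22, 1994.
\bibitem[Torgovitsky(2015)]{torgovitsky2015} A.~Torgovitsky. Identification of nonseparable models using instruments with small support. \emph{Econometrica}, 83, 2015.
\bibitem[Vuong and Xu(2017)]{vx2017} Q.~Vuong and H.~Xu. Counterfactual mapping and individual treatment effects in nonseparable models with binary endogeneity. \emph{Quantitative Economics}, 8, 2017.
\bibitem[W\"uthrich(2019)]{wuthrich2019} K.~W\"uthrich. A closed-form estimator for quantile treatment effects with endogeneity. \emph{Journal of Econometrics}, 210, 2019.
\end{thebibliography}

\appendix

\section{Proofs}

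The proofs use the definition and lemmas of Appendix~\ref{app:aux}. Throughout, $C$ denotes a universal constant that may change between occurrences, and CDFs are extended to $[-\infty,\infty]$. For $p=(p_0,p_1)\in[0,1]^2$, put
\[
E(p)=\{U\le p_D\},\qquad e(p)=\Delta(p_1)-\Delta(p_0),\qquad h(p)=\osc_{[\min p,\,\max p]}\Delta .
\]
Assumption~\ref{as:valid} gives $\mu(U\le u)=0$, and hence $\mu(U\le u,\,D=0)=-\Delta(u)$. Therefore
\begin{equation}\label{eq:basic}
\mu(E(p))=e(p),\quad \{U\le\min p\}\subseteq E(p)\subseteq\{U\le\max p\},\quad |p_1-p_0|\le\ell(h(p)).
\end{equation}
The events $\{Y\le y,\,D=d\}$ and $\{U\le F_d^*(y),\,D=d\}$ differ only within the null set $\{U=F_d^*(y)\}$. We use this without further mention.

\subsection{Proof of Theorem~\ref{thm:id}}\label{pf:id}

\begin{proof}
Let $V(u)$ be the length of $\Delta$ over $[0,u]$. This function is nondecreasing and $1$-Lipschitz, and its intervals of constancy are the flat intervals. We have $\mu(Y\le y,\,D=d)=(2d-1)\Delta(F_d^*(y))$. Since $F_d^*$ is continuous and nondecreasing, it follows that $V_d=V\circ F_d^*$ and $V_D(Y)=V(U)$. Thus (a) and (b) both say that $V$ is strictly increasing, and this implies \eqref{eq:closed}.

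Let $F$ be a solution, fix $d$ and $y$, and put $u=F_d^*(y)$ and $[s,t]=\{v:V(v)=V(u)\}$. By Lemma~\ref{lem:match} and Lemma~\ref{lem:chain}(a) with $\delta=0$, there is a point $p$ with $p_d=u$, $h(p)=0$ and
\begin{equation}\label{eq:value}
F_d(y)=\Prob(E(p))=\Prob(Y\le y,\,D=d)+\Prob(U\le p_{1-d},\,D\ne d).
\end{equation}
As $h(p)=0$, we have $p_{1-d}\in[s,t]$, which gives \eqref{eq:bounds}. If $u$ lies in no flat interval, then $s=t=u$, the bounds coincide and $F_d(y)=u$. Hence (a) implies (c). A rank invariant model satisfies Assumption~\ref{as:valid}, so (c) implies (d).

Now let $[s,t]$ be a maximal flat interval. Let $\beta$ be an increasing piecewise linear bijection of $[0,1]$ that is the identity outside $(s,t)$. Put $W=U$ if $D=0$ and $W=\beta^{-1}(U)$ if $D=1$. Then $\{W\le v\}=E(v,\beta(v))$ and $e(v,\beta(v))=0$ for all $v$. So $W\indep Z$, and the CDF $\Lambda(v)=\Prob(E(v,\beta(v)))$ of $W$ is Lipschitz. The CDFs
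\[
F_0=\Lambda\circ F_0^*,\qquad F_1=\Lambda\circ\beta^{-1}\circ F_1^*
\]
are absolutely continuous. They form a solution because $F_D(Y)=\Lambda(W)$. By Lemma~\ref{lem:real}, they are the interventional CDFs of a model as in (d). If $F=F^*$, then $\Lambda$ and $\Lambda\circ\beta^{-1}$ are the identity, and so is $\beta$. Any other choice of $\beta$ therefore contradicts (d), so (d) implies (a).

Finally, suppose that $u=F_d^*(y)\in(s,t)$. For the solution just constructed, \eqref{eq:value} holds with $p_1=\beta(u)$ if $d=0$ and with $p_0=\beta^{-1}(u)$ if $d=1$. This coordinate can take any value in $(s,t)$, which proves sharpness.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stab}}\label{pf:stab}

\begin{proof}
Fix $d$ and $y$, take $p$ from Lemma~\ref{lem:match}, and write $h=h(p)$. By \eqref{eq:basic}, $\Prob(E(p))$ lies between $p_0$ and $p_1$. Hence $|F_d(y)-F_d^*(y)|\le\eps+\ell(h)$. Lemma~\ref{lem:chain}(a) with $\delta=2\eps$ gives $h^2\le8\eps\,\ell(2h)$. As $\ell\le1$, this proves \eqref{eq:stab}. If $\ell(x)\le Lx^\alpha$ for all $x$, it gives $h^{2-\alpha}\le16L\eps$, which proves the second claim.
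\end{proof}

\subsection{Proof of Proposition~\ref{prop:kp}}\label{pf:kp}

\begin{proof}
If $[s,t]$ were flat, then $k=\1(s<U(1)\le t)$ would satisfy $kD\indep Z$ and $\Prob(k=1)=t-s>0$, contrary to the hypothesis. Next, $U=U(0)+(U(1)-U(0))D$ is independent of $Z$, so $U(1)=U(0)$ almost surely.

Suppose that $Z$ has finite support. The vector measure
\[
\nu(G)=\big(\Ex[(2D-1)\1(U(1)\in G,\,Z=z)]\big)_z
\]
on $[0,1]$ is nonatomic. By Lyapunov's theorem, a nonatomic measure with values in a finite-dimensional space has convex range. So $\nu(G)=\nu([0,1])/2$ for some Borel set $G$. Put $\zeta=2\cdot\1(U(1)\in G)-1$. Then $-\zeta+2\zeta D$ takes the values $\pm1$ and has conditional mean zero given $Z$. It is thus independent of $Z$, although $2\zeta\ne0$. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}

\begin{proof}
Write $\Prob_n$ for the empirical measure, and let $\mu_n(G)$ be the sample mean of $\1_G(\psi(Z)-\Ex\psi(Z))$. Almost surely the $U_i$ are distinct and lie in $(0,1)$. Let $\sigma^*$ be the merge that sorts them.

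\paragraph{Step 1: A good event.}
Since $U\indep Z$, the sequence $(Z_{\sigma^*(i)})_i$ is i.i.d. For a block $T$, Lemma~\ref{lem:conc}(a) gives
\[
\Big\|\sum_{i\in T}\big(\psi(Z_{\sigma^*(i)})-\Ex\psi(Z)\big)\Big\|\le4\sqrt{|T|\log n}
\]
except with probability $2n^{-16/3}$. (The inequality is automatic if its right side exceeds $|T|$.) There are at most $2n$ blocks, and $\{1,\dots,n\}$ is one of them. So, except with probability $1/(2n)$,
\begin{equation}\label{eq:ev1}
\|\bar\psi-\Ex\psi(Z)\|\le4\lambda\qquad\text{and}\qquad\sigma^*\in\Sigma .
\end{equation}
By Lemma~\ref{lem:conc}(b), except with probability $2n^{-8}\le1/(4n)$,
\begin{equation}\label{eq:ev2}
\sup_{u\in[0,1]}|\Prob_n(U\le u)-u|\le2\lambda .
\end{equation}
Finally, except with probability $1/(4n)$, all events $G=\{s<U\le t,\,D=d\}$ satisfy
\begin{equation}\label{eq:ev3}
|\Prob_n(G)-\Prob(G)|+\|\mu_n(G)-\mu(G)\|\le C\big(\lambda\sqrt{t-s}+\lambda^2\big).
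\end{equation}
For $s,t\in n^{-1}\mathbb Z$, this follows from Lemma~\ref{lem:conc}(a), with $M=2$ and $v=t-s$, and a union bound. A general interval differs from a possibly empty grid subinterval by parts of at most two grid cells. These cells have $\Prob$-mass and $\Prob_n$-mass at most $C\lambda^2$, which gives \eqref{eq:ev3} in general.

We work on the event where \eqref{eq:ev1}--\eqref{eq:ev3} hold. Since
\[
\underline F_d^{\sigma^*}(y)\le\Prob_n(U\le F_d^*(y))\le\overline F_d^{\sigma^*}(y),
\]
the band contains $F^*$. It contains $\widehat F$ because $\hat\sigma\in\Sigma$.

\paragraph{Step 2: From a merge to a matching.}
Fix $\sigma\in\Sigma$. For $0\le i\le n$, let $p^i_d$ be the largest rank of an observation with treatment $d$ among the first $i$ positions, or $0$ if there is none. Let $p^{n+1}=(1,1)$. The polygon $\Gamma$ through $p^0,\dots,p^{n+1}$ is a matching (Definition~\ref{def:match}). For each $p\in\Gamma$, the observations in $E(p)$ form an initial segment of $\sigma$. Moreover, $\Prob_n(E(p^i))=i/n$ for $i\le n$.

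Let $q\le q'$ in $\Gamma$, and put $G=E(q')\setminus E(q)$ and $s=|q'-q|_1$. The event $G$ is a disjoint union of two events as in \eqref{eq:ev3}, so $\Prob_n(G)\le C(s+\lambda^2)$. Its observations occupy $b=n\Prob_n(G)$ consecutive positions. These split into blocks, at most two of each size $2^k\le b$, and the square roots of these sizes sum to at most $7\sqrt b$. From $\sigma\in\Sigma$ and \eqref{eq:ev1} we obtain
\[
\|\mu_n(G)\|\le56\lambda\sqrt{\Prob_n(G)}+4\lambda\Prob_n(G)\le C(\lambda\sqrt s+\lambda^2).
\]
By \eqref{eq:basic} and \eqref{eq:ev3}, it follows that
\[
\|e(q')-e(q)\|=\|\mu(G)\|\le\kappa\sqrt s+\kappa^2,
\]
where $\kappa=C_1\lambda$ for a large universal constant $C_1\ge2$. If $\kappa>1$, claims (i)--(iii) hold trivially because $\omega_n\le5$. Otherwise Lemma~\ref{lem:chain}(b) applies to $\Gamma$.

\paragraph{Step 3: The error.}
Put $\bar h=\sup_{p\in\Gamma}h(p)$. By \eqref{eq:basic} and \eqref{eq:ev2},
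\[
|\Prob_n(E(p))-p_d|\le\ell(\bar h)+2\lambda\qquad\text{for all }p\in\Gamma,\ d\in\{0,1\}.
\]
Each of $\underline F_d^\sigma(y)$ and $\overline F_d^\sigma(y)$ equals $\Prob_n(E(p))$ at a vertex $p$ of $\Gamma$ such that no observation with treatment $d$ has its rank strictly between $p_d$ and $F_d^*(y)$. When the defining set is empty, this vertex is $p^0$ or $p^{n+1}$, respectively. By \eqref{eq:ev3} and continuity, the oscillation of $\Delta$ between $p_d$ and $F_d^*(y)$ is at most $\kappa$, if $C_1$ is large enough. Hence $|p_d-F_d^*(y)|\le\ell(\kappa)$. Since $2\lambda\le\kappa\le\ell(\kappa)$, both $\underline F^\sigma$ and $\overline F^\sigma$ are within $\ell(\bar h)+2\ell(\kappa)$ of $F^*$.

Lemma~\ref{lem:chain}(b) gives $\bar h\le5\kappa^{2/3}$. In case (ii) it gives $\bar h\le28L\kappa^{2/(3-\alpha)}$, because $\kappa\ge n^{-1/2}$. In case (iii) we have $h(p)=|e(p)|\le3\kappa$. These bounds are at least $\kappa$ and hold for every $\sigma\in\Sigma$, so (i)--(iii) follow.
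\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

We build first-stage curves with many dips of slowly varying depth. The data will not reveal whether a dip among the treated corresponds to a given dip among the untreated or to its neighbor.

\begin{proof}
\textbf{Step 1: Models from curves.}
Let $A,B:[0,1]\to\RR$ be continuous and piecewise linear, with $A(0)=B(0)=0$ and nonzero slopes in $[-1/2,1/2]$. Suppose that $B=A\circ\phi$ for an increasing piecewise linear bijection $\phi$ of $[0,1]$. Let $D$ be a fair coin, let $Y$ be independent of $D$ and uniform on $(0,1)$, and let $Z\in\{-1,1\}$ satisfy
\[
\Ex[Z\mid D=0,Y]=-A'(Y),\qquad \Ex[Z\mid D=1,Y]=B'(Y).
\]
Then $\Ex Z=(B(1)-A(1))/2=0$. Define CDFs by
\[
F_1^*(y)=F_0^*(\phi(y))=\tfrac12(y+\phi(y)),\qquad y\in[0,1].
\]
The event $\{F_D^*(Y)\le F_1^*(y)\}$ has probability $F_1^*(y)$, and its $\mu$-value is $(B(y)-A(\phi(y)))/4=0$. By Lemma~\ref{lem:real}, this law comes from a rank invariant IV-SCM with interventional CDFs $F^*$.

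We have $\Delta(F_1^*(y))=B(y)/4$, so Assumption~\ref{as:rel} holds. An interval $I$ of ranks corresponds to intervals $J_1$ and $J_0=\phi(J_1)$ of responses with
\begin{equation}\label{eq:transfer}
|I|=\tfrac12(|J_0|+|J_1|),\qquad \osc_{J_0}A=\osc_{J_1}B=4\osc_I\Delta .
\end{equation}

\paragraph{Step 2: Parameters.}
Let $c=1/100$. For part (i), let $w\downarrow0$ and take
\[
m=1,\qquad a=cw^{2-\alpha},\qquad \tau=2a,\qquad N=\lfloor w^{\alpha-1}\rfloor .
\]
For part (ii), let $w=n^{-1/(3-\alpha)}$ and take
\[
m=2\lceil\log n\rceil+1,\qquad a=c\sqrt{w/n}=cw^{2-\alpha/2},\qquad \tau=cn^{-1/2},\qquad N=\lfloor w^{\alpha/2-1}\rfloor .
\]
In both cases $\tau/w\to0$ and $Nw\to0$, and for small $w$,
\begin{equation}\label{eq:par}
2a\le\tau,\qquad cw/2\le Na\le cw,\qquad (Nw)^{1-\alpha}(w/\tau)^\alpha\le1/c .
\end{equation}
Put $\eta=a/(16m^2)$, $a_k=a+\eta\min\{k,2N-k\}$ for $0\le k\le2N$, and $r=a_N^\alpha$. Then $cw/(32m^2)\le a_N\le2cw$.

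\paragraph{Step 3: The curves.}
Every curve below has value $0$ at $y=0$ and value $1/4$ at $y=1$. It has a row of adjacent intervals, called slots, starting at $y=1/2$, and it is linear on the two remaining outer intervals. Its net increase over each slot is $\tau$.

The curve $A$ has $A(1/2)=1/8-\tau$ and slots $k=0,\dots,2N$. In slot $k$ it rises linearly by $\tau+a_k$ over a length $w/2$ and then falls linearly by $a_k$ over a length $w/2$. The one exception is that the fall in slot $N$ takes length $r$. The successive interior local extreme values of $A$ are
\begin{equation}\label{eq:extrema}
\tfrac18+k\tau+a_k,\quad \tfrac18+k\tau\qquad(k=0,\dots,2N).
\end{equation}

For $K,i\in\{0,\dots,m\}$, put
\[
x_i(K)=8\eta\Big(\tfrac9{64}-\big(i-\tfrac K2-\tfrac18\big)^2\Big).
\]
This sequence is concave in $i$, with $|x_i|\le a/2$ and $2\eta\le|x_i-x_{i-1}|\le16m\eta$. The distance from $K/2+1/8$ to $\{0,\dots,m\}$ is $1/8$ for even $K$ and $3/8$ for odd $K$. Hence $\max_ix_i(K)$ is $\eta$ for even $K$ and $0$ for odd $K$.

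For $j\in\{0,1\}$, a curve $B$ \emph{of type $j$} has $B(1/2)=1/8-(1+j)\tau$ and slots $k=0,\dots,2N+1$, each of length $w$. Relative to its value at the left end of a slot, it interpolates linearly between $0$ at the left end, $\tau$ at the right end, and the following interior values.
\begin{itemize}
\item For $1\le k\le2N$, the values are $\tau+\min\{a_{k-1},a_k\}+x_i(K_k)$ at distance $(1+i/m)w/3$ from the left end, for $i=0,\dots,m$. The integer $K_k\in\{0,\dots,m\}$ must be even if $a_{k-j}=\max\{a_{k-1},a_k\}$ and odd otherwise.
\item For $k\in\{0,2N+1\}$, the value at the midpoint is $\tau+a$ if $k-j\in\{0,2N\}$ and $\tau-a$ otherwise.
\end{itemize}
Since $|a_k-a_{k-1}|=\eta$, the two types require opposite parities of each $K_k$. If $0\le k-j\le2N$, the curve strictly rises in slot $k$ and then strictly falls by $a_{k-j}$. In the one remaining slot it strictly increases.

Thus $B$ also has the successive extreme values \eqref{eq:extrema}. Matching the monotone pieces gives $B=A\circ\phi$. For small $w$, the outer slopes of both curves lie in $[1/5,1/2]$, and all other slopes have absolute value at most $1/2$. So Step~1 applies. Within the slots, apart from the long fall of $A$, all slopes have absolute value at least $\eta/w$.

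Let $y^*$ be the right end of slot $N$ of $B$. Then $\phi(y^*)$ is the right end of slot $N-j$ of $A$. So $F_1^*(y^*)$ equals a number $f_j$ that depends only on the type, and
\begin{equation}\label{eq:sep}
f_0-f_1\ge\frac r2\ge\frac12\Big(\frac{cw}{32m^2}\Big)^\alpha .
\end{equation}

\paragraph{Step 4: The modulus.}
Consider an interval on which $A$ or $B$ has oscillation at most $x$. Cut it at the ends of the row of slots and, for $A$, at the ends of the long fall. This gives at most five parts $J$. We use $\min\{s,t\}\le s^{1-\alpha}t^\alpha$ to bound each of them.
\begin{itemize}
\item In an outer interval, $|J|\le\min\{1,5x\}\le5x^\alpha$.
\item In the long fall, $|J|\le r\min\{1,x/a_N\}\le x^\alpha$.
\item Any other part with $|J|\ge4w$ contains at least $|J|/(2w)$ consecutive full slots. So $|J|\le\min\{4Nw,\,2wx/\tau\}\le(4/c)x^\alpha$, by \eqref{eq:par}.
\item Any other part with $|J|<4w$ meets at most ten monotone pieces. So $|J|\le\min\{4w,\,10wx/\eta\}\le10w\eta^{-\alpha}x^\alpha$.
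\end{itemize}
In part (i), $w\le\eta^\alpha$ for small $w$, because $\alpha(2-\alpha)<1$. In part (ii), the same holds if $\alpha(2-\alpha/2)<1$, that is, if $\alpha<2-\sqrt2$. For general $\alpha$ in part (ii) and $x\ge n^{-1/2}$, the last case is handled by $4w\le4x^\alpha$, which holds because $\alpha(3-\alpha)\le2$. By \eqref{eq:transfer}, the models belong to the stated classes for a universal $L_0$.

\paragraph{Step 5: Proof of (i).}
Fix curves $B^0$ and $B^1$ of types $0$ and $1$. Let the true model be that of $(A,B^0)$, and let $F$ be the pair of interventional CDFs of $(A,B^1)$. The law of $(D,Y)$ is the same in both models, so $F_D(Y)$ is uniform. Moreover,
\[
\mu\big(F_D(Y)\le F_1(y)\big)=\tfrac14\big(B^0(y)-B^1(y)\big).
\]
Hence $0<\eps(F)\le(\tau+2a)/4\le w^{2-\alpha}$. The claim follows from \eqref{eq:sep} with $m=1$.

\paragraph{Step 6: Proof of (ii).}
For type $j$, draw the $K_k$ independently from the $\operatorname{Binomial}(m,1/2)$ law conditioned on the required parity. Let $Q_j$ be the resulting mixture law of the sample. The design $(D_i,Y_i)_{i\le n}$ has the same law in all models. Given the design, the $Z_i$ fall into independent groups: the untreated, the treated in each slot $k=1,\dots,2N$, and the remaining treated. The total variation distance $\operatorname{TV}(Q_0,Q_1)$ is at most the sum of the expected distances for these groups. The untreated contribute zero.

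Consider a slot $1\le k\le2N$ with $n_k$ treated observations. Their conditional means are $b_i+v_i(K_k)$, where $b_i$ is the slope obtained by setting $x_0,\dots,x_m$ to zero. Here $|b_i|\le1/2$, and $v_i$ is a polynomial of degree at most two that is bounded by $3a/w$ on $\{0,\dots,m\}$. Neither depends on $j$. Take as reference the law under which the $Z_i$ are independent with means $b_i$. The density given $K_k$ is then
\[
\prod_i\big(1+v_i(K_k)\chi_i\big)=\sum_T\ \prod_{i\in T}v_i(K_k)\prod_{i\in T}\chi_i,\qquad \chi_i=\frac{Z_i}{1+b_iZ_i},
\]
where $T$ runs over all subsets of the group. Under the reference law the $\chi_i$ are independent and centered, with second moment at most $2$. So the terms of this sum are orthogonal.

Every polynomial $g$ of degree less than $m$ satisfies $\sum_{K}(-1)^K\binom mKg(K)=0$, and therefore has the same mean under both parities. Hence the terms with $|T|\le\lceil\log n\rceil$ agree in the two mixtures. Bounding the $L^1$ norm by the $L^2$ norm, the distance $\operatorname{TV}_k$ for this group satisfies
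\[
\operatorname{TV}_k^2\le\sum_{s>\lceil\log n\rceil}\binom{n_k}{s}\Big(\frac{18a^2}{w^2}\Big)^s .
\]
Since $n_k\sim\operatorname{Binomial}(n,w/2)$, we have $\Ex\binom{n_k}s\le(nw/2)^s$. Thus
\[
\Ex\operatorname{TV}_k^2\le\sum_{s>\lceil\log n\rceil}(9c^2)^s\le n^{-4}.
\]
As $N\le n$, these slots contribute at most $2/n$ in total.

For the remaining treated, the conditional means under the two types differ by at most $3\tau$ on the outer intervals and by $4a/w$ on the two end slots. The Kullback--Leibler divergence between random signs with means $b,b'\in[-1/2,1/2]$ is at most $2(b-b')^2$. The expected divergence for this group is therefore at most $n(9\tau^2+32a^2/w)=41c^2$. By Pinsker's inequality, the group contributes less than $0.05$.

Hence $\operatorname{TV}(Q_0,Q_1)\le0.1$ for large $n$. The two events $\{|\widetilde F_1(y^*)-f_j|<r/4\}$ are disjoint, so $Q_j(|\widetilde F_1(y^*)-f_j|\ge r/4)\ge0.45$ for some $j$. The same bound then holds for some model in that mixture. The lower bound on $r$ in \eqref{eq:sep} completes the proof.
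\end{proof}

\section{Auxiliary definitions and results}\label{app:aux}

Lemmas~\ref{lem:match} and~\ref{lem:chain} assume Setting~\ref{set} and Assumption~\ref{as:valid}.

\begin{definition}[Matching]\label{def:match}
A \emph{matching} is a set $\Gamma\subseteq[0,1]^2$ that is totally ordered coordinatewise and whose two coordinate projections both equal $[0,1]$.
\end{definition}

Every matching contains $(0,0)$, because it contains comparable points $(0,t)$ and $(s,0)$.

\begin{lemma}\label{lem:match}
Let $F$ be a pair of continuous CDFs and $\eps=\eps(F)$. There is a matching $\Gamma$ on which $\|e\|\le2\eps$, and which contains, for every $d$ and $y$, a point $p$ with $p_d=F_d^*(y)$ and $|\Prob(E(p))-F_d(y)|\le\eps$.
\end{lemma}

\begin{proof}
For $t\in[0,1]$, let $y_d^-(t)\le y_d^+(t)$ be the endpoints of $\{y\in[-\infty,\infty]:F_d(y)=t\}$, and put $p_d^\pm(t)=F_d^*(y_d^\pm(t))$. Let $\Gamma$ be the union over $t$ of the segments from $p^-(t)$ to $p^+(t)$. It is totally ordered because $p^+(s)\le p^-(t)$ for $s<t$. The segment with index $t=F_d(y)$ contains a point with $p_d=F_d^*(y)$, so both projections are onto.

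By the intermediate value theorem, any $p$ on the segment with index $t$ equals $(F_0^*(y_0),F_1^*(y_1))$ for some $y_0,y_1$ with $F_0(y_0)=F_1(y_1)=t$. So, with $R=F_D(Y)$ and up to null sets,
\[
\{R<t\}\subseteq E(p)=\{Y\le y_D\}\subseteq\{R\le t\}.
\]
Both outer events have probability within $\eps$ of $t$ and a $\mu$-value of norm at most $\eps$; for $\{R<t\}$ this follows by taking left limits. Hence $|\Prob(E(p))-t|\le\eps$. Also, $E(p)$ differs from one of the outer events by probability at most $\eps$, which gives $\|e(p)\|\le2\eps$.
\end{proof}

\begin{lemma}[Iteration]\label{lem:chain}
Let $\Gamma$ be a matching, $p\in\Gamma$ and $h=h(p)$.
\begin{enumerate}
\item[(a)] If $\|e\|\le\delta$ on $\Gamma$, then $h^2\le4\delta\,\ell(2h)$.
\item[(b)] Let $0<\kappa\le1$, and suppose that $\|e(q')-e(q)\|\le\kappa|q'-q|_1^{1/2}+\kappa^2$ for all $q,q'\in\Gamma$. Then $\|e\|\le3\kappa$ on $\Gamma$ and $h\le5\kappa^{2/3}$. If also $\ell(x)\le Lx^\alpha$ for all $x\ge\kappa$, where $L\ge1$ and $\alpha\in(0,1]$, then $h\le28L\kappa^{2/(3-\alpha)}$.
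\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry we may assume $p=(u_0,u_1)$ with $u_0<u_1$. Starting from $q^0=p$, choose points $q^j=(u_j,u_{j+1})\in\Gamma$ recursively. If $u_j<u_{j+1}$, let $q^{j+1}$ be any point of $\Gamma$ with first coordinate $u_{j+1}$; the total order gives $q^{j+1}\ge q^j$. If $u_j=u_{j+1}$, let $q^{j+1}=q^j$.

The intervals $I_j=[u_j,u_{j+1}]$ are adjacent and do not overlap. The set $\Gamma_j=\{q\in\Gamma:q^j\le q\le q^{j+1}\}$ has first projection $I_j$ and second projection $I_{j+1}$. Put $r_j=\sup_{q,q'\in\Gamma_j}\|e(q')-e(q)\|$. Comparing two points of $I_j$ with their partners in $I_{j+1}$ gives $\osc_{I_j}\Delta\le\osc_{I_{j+1}}\Delta+r_j$. Since $\Delta$ is $1$-Lipschitz,
\begin{equation}\label{eq:chain}
h\le|I_j|+\sum_{i<j}r_i\qquad\text{for all }j\ge0 .
\end{equation}
If $\|e\|\le\delta$ on $\Gamma$, then by induction every point of $\Delta(I_j)$ is within $j\delta$ of $\Delta(I_0)$. The length $w_k$ of $I_0\cup\dots\cup I_k$ therefore satisfies
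\begin{equation}\label{eq:window}
w_k\le\ell(h+2k\delta).
\end{equation}

For (a), use $r_i\le2\delta$ and average \eqref{eq:chain} over $j=0,\dots,k$. This gives
\[
h\le\frac{w_k}{k+1}+k\delta .
\]
If $\delta=0$, letting $k\to\infty$ shows that $h=0$. Otherwise take $k=\lfloor h/(2\delta)\rfloor$. Then \eqref{eq:window} gives $(k+1)h/2\le\ell(2h)$, and $k+1\ge h/(2\delta)$ proves the claim.

For (b), $e(0,0)=0$ gives $\|e\|\le\sqrt2\kappa+\kappa^2\le3\kappa$. Next, $r_i\le\kappa(|I_i|+|I_{i+1}|)^{1/2}+\kappa^2$. Averaging \eqref{eq:chain} and applying the Cauchy--Schwarz inequality gives, for every $k\ge1$,
\begin{equation}\label{eq:multi}
h\le\frac{w_k}{k}+\kappa\sqrt{2kw_k}+k\kappa^2 .
\end{equation}
With $w_k\le1$ and $k=\lceil\kappa^{-2/3}\rceil\le2\kappa^{-2/3}$, we obtain $h\le5\kappa^{2/3}$.

For the last claim, put $\rho=\kappa^{1/(3-\alpha)}$, so that $\kappa\le\kappa^{2/3}\le\rho$. Take $k=\lceil\rho/\kappa\rceil$, which lies between $\rho^{\alpha-2}$ and $2\rho^{\alpha-2}$. Then $h+6k\kappa\le17\rho$, and \eqref{eq:window} with $\delta=3\kappa$ gives $w_k\le17L\rho^\alpha$. By \eqref{eq:multi},
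\[
h\le\big(17L+\sqrt{68L}+2\big)\rho^2\le28L\rho^2. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:real}
Let $F$ be a pair of absolutely continuous CDFs that is a solution for some law of $(Z,D,Y)$. Then this law is generated by a rank invariant IV-SCM with interventional CDFs $F$.
\end{lemma}

\begin{proof}
Put $R=F_D(Y)$ and $\pi(u,z)=\Prob(D=1\mid R=u,Z=z)$, and let $F_d^{-1}$ denote the quantile function. We have $F_d^{-1}(F_d(y))=y$ unless $F_d(y)$ is one of countably many values. As $R$ has no atoms, $Y=F_D^{-1}(R)$ almost surely. Take independent noise variables, with $N_Z$ distributed as $Z$ and with $N_H$ and $N_D$ uniform on $(0,1)$. The model with $D=\1(N_D\le\pi(H,Z))$ and $g_d(H,N_Y)=F_d^{-1}(H)$ has the required properties.
\end{proof}

\begin{lemma}[Known concentration inequalities]\label{lem:conc}\leavevmode
\begin{enumerate}
\item[(a)] Let $X_1,\dots,X_b$ be independent centered elements of a separable Hilbert space, with $\|X_i\|\le M$ and $\Ex\|X_i\|^2\le v$. Then, for all $t>0$,
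\[
\Prob\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2bv+2Mt/3}\Big).
\]
This is the Bernstein form of \citet[Theorem~3.4]{pinelis1994}.
\item[(b)] For $n$ i.i.d.\ uniform variables and all $t>0$,
\[
\Prob\Big(\sup_{u\in[0,1]}|\Prob_n(U\le u)-u|>t\Big)\le2e^{-2nt^2}
\]
\citep{massart1990}.
\end{enumerate}
\end{lemma}

\end{document}
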